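\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}

\title{\LARGE A Short Proof that Heterogeneity Helps in\\ Federated Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{Fed-SEL}, the algorithm of Mitra, Pappas, and Hassani for finding the best arm of a stochastic bandit whose arms are divided among several clients. Their main theorem bounds its sample- and communication-complexity in terms of the heterogeneity of the clients' arms. We give a short, self-contained proof of this theorem whose only outside ingredient is Hoeffding's inequality. A single algebraic identity replaces the Lambert $W$ function and all estimates on it, and a monotonicity observation replaces the case analysis of the local phase. The proof also repairs an incorrect numerical step in the original argument, without changing the algorithm or the constants of the theorem. Finally, it removes the $\log\log$ term from the bound on the number of rounds.
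\end{abstract}

\section{Introduction}
In federated best-arm identification, each client owns some of the arms of a bandit, and a server must find the best arm overall while exchanging few messages with the clients. Mitra, Pappas, and Hassani \cite{mph} introduced this problem and solved it with a two-phase algorithm called \texttt{Fed-SEL}. Every client first finds its own best arm, and the server then compares the local winners. Their main theorem shows that the samples of the first phase pay for part of the second. If the gaps between clients are at least as large as the gaps within clients, one message per client is enough.

To quantify this saving, one must bound the time that a confidence radius takes to fall from one level to another. In \cite{mph}, both crossing times are written in terms of the Lambert $W$ function, estimated from opposite sides, and subtracted. This is the most technical part of their proof, and it leaves a $\log\log$ remainder. We therefore ask the following question.

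\vspace{1mm}
\textit{Can the cost of the second phase be bounded without solving for either crossing time?}
\vspace{1mm}

We show that it can. The two leading terms of the bound in \cite{mph} form an increment of the function $F(x)=128x^{-2}\log(128\bar c/x^2)$. Evaluated at a suitable multiple of the confidence radius, this function grows by at least one per sample, as a direct substitution shows. Its increments therefore bound numbers of samples.

\subsection{Contributions}

$\bullet$ \textbf{A Simpler Proof:} We prove the consistency, communication, and sample guarantees of \cite[Theorem 1]{mph}. Identity \eqref{eqn:identity} does the work of their Lemmas 4 and 5, which select a branch of $W$ and derive two-sided bounds on it. The same identity bounds the cost of the first phase. The two-case argument of their Lemma 3 becomes one sentence, with a better constant.

$\bullet$ \textbf{A Repaired Step:} The proof in \cite[Appendix A]{mph} links the two phases through the chain $\alpha_i(\bar t_i)<\frac29\Delta_i^*<\frac18\Delta_i^*$, whose second inequality is false. We close this gap by using three quarters of the algorithm's confidence radius in the analysis.

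$\bullet$ \textbf{A Sharper Bound:} Our bound on the number of rounds has no $\log\log$ term. This confirms a footnote of \cite{mph} that attributes the term to the method of proof.

\subsection{Related Work}

$\bullet$ \textbf{Federated Best-Arm Identification:} The model, the algorithm, the heterogeneity indices, and the theorem are due to \cite{mph}. We also keep their treatment of the quantization error, and their plan of crediting the samples of the first phase to the second. Later work considers arms shared by several clients \cite{reddy,chen}, other quantizers \cite{icq}, and one-bit feedback \cite{luong}. These papers analyze different algorithms, and we know of no proof of the theorem besides the original one.

$\bullet$ \textbf{Successive Elimination:} The local routine, and its analysis on one event obtained by a union bound, go back to Even-Dar, Mannor, and Mansour \cite{even}. Our Lemmas \ref{lemma:event} and \ref{lemma:local} follow that standard pattern.

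$\bullet$ \textbf{Inverting Confidence Radii:} An inequality $t\le a\log t+b$ can be solved with the Lambert function \cite{corless}, or up to a constant factor by elementary means \cite[Appendix A]{ssbd}. Part (i) of our Lemma \ref{lemma:clock} is a familiar estimate of this kind; compare \cite[Theorem 2]{reddy}. Upper bounds on two times do not bound their difference, however. The observation we add is part (ii), which says that the same expression also controls increments.

\section{Problem Formulation}
There are clients $\mc C=\{1,\ldots,N\}$, with $N\ge2$, and a server. Client $i$ can pull only the arms of a finite set $\mc A_i$. These sets are disjoint, and $|\mc A_i|\ge2$. Arm $\ell$ yields i.i.d.\ rewards in $[0,1]$ with mean $r_\ell$, independently of the other arms. We regard all rewards as drawn in advance, so the average $\hat r_\ell(t)$ of the first $t$ rewards of arm $\ell$ is defined for every integer $t\ge1$.

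The means within each $\mc A_i$ are distinct, and $i_1$ and $i_2$ denote its best and second-best arms. The best arm overall is unique. It is labelled $a^*=1$ and belongs to $\mc A_1$. We write
\[
\Delta_{\ell m}=r_\ell-r_m,\qquad \Delta_i^*=\Delta_{i_1i_2},\qquad \Delta^*=\min_{i\ne1}\Delta_{1i_1}.
\]

\begin{problem}[\cite{mph}]
For a prescribed $\delta\in(0,1)$, the clients and the server must stop and name $a^*$ with probability at least $1-\delta$.
\end{problem}

\section{Federated Successive Elimination}
We now recall \texttt{Fed-SEL}, with the elimination threshold $\beta_i(t)=8\alpha_i(t)$ prescribed in \cite[Theorem 1]{mph}. The confidence radius of client $i$ is
\[
\alpha_i(t)=\sqrt{\frac{2\log(\bar c_it)}{t}},\qquad\text{where}\quad \bar c_i=\sqrt{\frac{4|\mc C||\mc A_i|}{\delta}}.
\]
Since $\bar c_i>e$, the function $\alpha_i$ decreases to $0$ on $[1,\infty)$. The communication period is an integer $H\ge1$.

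\begin{algorithm}[H]
\caption{\texttt{Fed-SEL} \cite{mph}}
\label{algo:fedsel}
\begin{algorithmic}[1]
\Statex \textbf{Phase I:} \textit{at each client $i$, starting with $\mc S_i(1)=\mc A_i$}
\State In epoch $t=1,2,\ldots$, pull every arm of $\mc S_i(t)$ once, and set
\[
\mc S_i(t+1)=\Big\{\ell\in\mc S_i(t):\ \max_{m\in\mc S_i(t)}\hat r_m(t)-\hat r_\ell(t)<8\alpha_i(t)\Big\}.
\]
\State Stop at the first epoch $\bar t_i$ that leaves a single arm $a_i$. Send $a_i$, $\bar t_i$, and $\tilde r_i(0)=\hat r_{a_i}(\bar t_i)$.
\Statex \textbf{Phase II:} \textit{in rounds $k=0,1,\ldots$, starting with $\Psi(0)=\mc C$}
\State For $i\in\Psi(k)$, the server forms
\[
L_i(k)=\tilde r_i(k)-2\alpha_i(\bar t_i+kH),\qquad U_i(k)=\tilde r_i(k)+2\alpha_i(\bar t_i+kH).
\]
\State It sets $L(k)=\max_{i\in\Psi(k)}L_i(k)$ and $\Psi(k+1)=\{i\in\Psi(k):L(k)<U_i(k)\}$.
\State If $\Psi(k+1)$ is a singleton $\{i\}$, it outputs $\bar a=a_i$ and stops. Otherwise it broadcasts $L(k)$.
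\State \label{line:active} Each $i\in\Psi(k+1)$ \emph{remains active}: it pulls $a_i$ another $H$ times and sends $\tilde r_i(k+1)$.
\end{algorithmic}
\end{algorithm}

\textbf{Encoding:} For $k\ge1$, split $[0,1]$ into $2^{B_i(k)}$ equal bins, where
\begin{equation}
B_i(k)=\left\lceil\log_2\frac1{\alpha_i(\bar t_i+kH)}\right\rceil.
\label{eqn:bits}
\end{equation}
The value $\tilde r_i(k)$ is the midpoint of the bin containing $\hat r_{a_i}(\bar t_i+kH)$, and sending it takes $B_i(k)$ bits.

\textbf{Counting Rounds:} Let $R_i$ be the number of rounds in which client $i$ remains active in line \ref{line:active}, and let $R$ be the index of the round in which the server stops. After its Phase I report, client $i$ thus sends $R_i$ messages and makes $HR_i$ pulls.

\section{Performance Guarantees for \texttt{Fed-SEL}}
\subsection{A Notion of Heterogeneity}
The bounds depend on how the gap within a client compares with the gap between two clients.

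\begin{definition}[Arm-Heterogeneity Index \cite{mph}]
For clients $p,q$ with $r_{p_1}\ne r_{q_1}$, let
\[
\sigma_{pq}=\frac{\Delta_p^*}{|r_{p_1}-r_{q_1}|}.
\]
\end{definition}

When $\sigma_{pq}$ is small, the local problem of client $p$ already demands more accuracy than the comparison with client $q$ does.

\subsection{Main Result and Discussion}
The following is \cite[Theorem 1]{mph} with the $\log\log$ term removed.

\begin{theorem}
\label{thm:main}
With probability at least $1-\delta$, Algorithm \ref{algo:fedsel} has all of the following properties.
\begin{itemize}
\item \textbf{(Consistency)} It stops after finitely many steps, and $\bar a=a^*$.

\item \textbf{(Communication-Complexity)} We have $R_1=R=\max_{i\ne1}R_i$. For each $i\ne1$, we have $R_i\le\max\{R_{i1},R_{1i}\}$, where the positive integers $R_{pq}$, $(p,q)\in\{(i,1),(1,i)\}$, satisfy $R_{pq}=1$ if $\sigma_{pq}\le1$, and
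\begin{equation}
R_{pq}\le\frac1H\left(\frac{128}{(\Delta_p^*)^2}(\sigma_{pq}^2-1)\log\frac{128\bar c_p}{\Delta_{1i_1}^2}+\frac{256}{(\Delta_p^*)^2}\log\sigma_{pq}\right)+1\quad\text{if }\sigma_{pq}>1.
\label{eqn:rounds}
\end{equation}
For $1\le k\le R_{pq}-1$, the message of client $p$ for round $k$ has at most $\lceil\log_2(8/\Delta^*)\rceil=O(\log_2(1/\Delta^*))$ bits.

\item \textbf{(Sample-Complexity)} Each client $i$ makes at most
\begin{equation}
O\Bigg(\sum_{\ell\in\mc A_i\setminus\{i_1\}}\frac1{\Delta_{i_1\ell}^2}\log\frac{|\mc C||\mc A_i|}{\delta\Delta_{i_1\ell}}\Bigg)+HR_i
\label{eqn:pulls}
\end{equation}
pulls, with an absolute implied constant.
\end{itemize}
\end{theorem}

The proof also gives the one-round guarantee of \cite[Corollary 1]{mph}.

\begin{corollary}
\label{cor:one}
If $\sigma_{i1}\le1$ and $\sigma_{1i}\le1$ for all $i\ne1$, then with probability at least $1-\delta$ the server outputs $a^*$ from the Phase I reports alone.
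\end{corollary}

Both results are proved in Appendix \ref{app:proof}. We first compare the statement with the original.

$\bullet$ (\textbf{The Remainder}) In \cite{mph}, the parentheses in \eqref{eqn:rounds} also contain $O(\Delta_{1i_1}^{-2}\log\log(\bar c_p/\Delta_{1i_1}^2))$. Without this term, the right side of \eqref{eqn:rounds} equals $1$ at $\sigma_{pq}=1$, so the two regimes meet.

$\bullet$ (\textbf{The Auxiliary Integers}) The original statement constrains $R_{i1}$ and $R_{1i}$ only through the inequalities they satisfy. Its proof takes them to be the first rounds at which the radii fall to $\Delta_{1i_1}/8$. We use the level $2\Delta_{1i_1}/13$. Appendix \ref{app:remarks} shows that some change of level is necessary, and that the bit bound holds for every admissible choice of these integers. For client $1$, the original range of rounds in the bit bound refers to an undefined $R_{11}$; we cover the range given by each $R_{1i}$.

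\vspace{1mm}
\textbf{Proof Sketch for Theorem \ref{thm:main}:} Suppose that all empirical means are accurate to within $\theta\alpha_i$. Phase I cannot discard $i_2$ until $(8-2\theta)\alpha_i\le\Delta_i^*$. Phase II must discard client $i$ once $(5+2\theta)\max\{\alpha_1,\alpha_i\}\le\Delta_{1i_1}$. The two coefficients agree at $\theta=3/4$, an accuracy that Hoeffding's inequality provides. Both phases are then governed by the single width $w_i=\frac{13}2\alpha_i$. It remains to count the samples that bring this width from $\Delta_i^*$ down to $\Delta_{1i_1}$, which is what identity \eqref{eqn:identity} does.

\section{Conclusion and Future Work}
We derived the guarantees of \texttt{Fed-SEL} from one concentration event, one width common to both phases, and one identity. Two directions remain.
\begin{itemize}
\item We have not treated the Byzantine and peer-to-peer variants in \cite{mph}. Lemma \ref{lemma:clock} is deterministic, so it should be of use there as well.
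\item We have made no attempt to optimize the constants in \eqref{eqn:rounds}, or to prove a matching lower bound.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}
For real $t\ge1$ and $x>0$, define
\[
w_i(t)=\frac{13}2\alpha_i(t),\qquad F_i(x)=\frac{128}{x^2}\log\frac{128\bar c_i}{x^2}.
\]
The argument has four steps.
\begin{itemize}
\item \textbf{Step 1:} Fix the concentration event (Lemma \ref{lemma:event}).
\item \textbf{Step 2:} Convert widths into sample counts (Lemma \ref{lemma:clock}).
\item \textbf{Step 3:} Show that Phase I ends with $w_i\le\Delta_i^*$ (Lemma \ref{lemma:local}).
\item \textbf{Step 4:} Show that Phase II removes client $i$ once $w_1,w_i\le\Delta_{1i_1}$, and count the rounds.
\end{itemize}

\begin{lemma}
\label{lemma:event}
Let $\mc E$ be the event that $|\hat r_\ell(t)-r_\ell|\le\frac34\alpha_i(t)$ for all $i\in\mc C$, $\ell\in\mc A_i$, and integers $t\ge1$. Then $\mathbb P(\mc E)\ge1-\delta$.
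\end{lemma}
\begin{proof}
By Hoeffding's inequality \cite{hoeffding}, an average of $t$ independent $[0,1]$-valued variables deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2t\epsilon^2}$. A given triple $(i,\ell,t)$ therefore fails with probability at most
\[
2e^{-\frac98t\alpha_i(t)^2}\le2e^{-t\alpha_i(t)^2}=\frac{\delta}{2|\mc C||\mc A_i|t^2}.
\]
Sum over all triples, using $\sum_{t\ge1}t^{-2}<2$.
\end{proof}

The next lemma contains all the calculus that we need.

\begin{lemma}
\label{lemma:clock}
Let $x,y\in(0,1]$ and $t\ge1$, and suppose that $w_i(t)\ge x$. Then:
\begin{itemize}
\item[(i)] $t<F_i(x)$;
\item[(ii)] $t-s\le F_i(x)-F_i(y)$ whenever $1\le s\le t$ and $w_i(s)\le y$.
\end{itemize}
\end{lemma}
\begin{proof}
We drop the index $i$. Put $v=v(t)=\frac{169}{256}\log(\bar ct)$, so that $128/w(t)^2=t/v$. For every $t\ge1$,
\begin{equation}
F(w(t))-t=\frac tv\big(\log(\bar ct)-\log v\big)-t=t\left(\frac{87}{169}-\frac{\log v}{v}\right).
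\label{eqn:identity}
\end{equation}
The right side is positive, because $(\log v)/v\le1/e<87/169$. Hence $F$ is positive at all values of $w$, as it is at $x$ and $y$. Since $F$ is decreasing on the interval where it is positive, $t<F(w(t))\le F(x)$. This is (i).

For (ii), the condition $w(s)\le1$ gives $s\ge\frac{169}2\log(\bar cs)>84>e^4$, so $v(s)>5\cdot\frac{169}{256}>e$. The function $(\log v)/v$ decreases for $v\ge e$. Both factors on the right of \eqref{eqn:identity} are thus positive and increasing on $[s,\infty)$, and so
\[
t-s\le F(w(t))-F(w(s))\le F(x)-F(y).\qedhere
\]
\end{proof}

We next turn to Phase I.

\begin{lemma}
\label{lemma:local}
On $\mc E$, each client $i$ completes Phase I with $a_i=i_1$ and $w_i(\bar t_i)\le\Delta_i^*$, after at most $2\sum_{\ell\in\mc A_i\setminus\{i_1\}}\big(1+F_i(\Delta_{i_1\ell}/2)\big)$ pulls.
\end{lemma}
\begin{proof}
Consider an epoch $t$ with $i_1\in\mc S_i(t)$. The largest empirical mean in $\mc S_i(t)$ is within $\frac34\alpha_i(t)$ of $r_{i_1}$. For each $\ell\in\mc S_i(t)$, the difference that the algorithm compares with $8\alpha_i(t)$ is therefore within $\frac32\alpha_i(t)$ of $\Delta_{i_1\ell}$. Consequently,
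\begin{align}
\ell\text{ is discarded in epoch }t&\implies\Delta_{i_1\ell}\ge\tfrac{13}2\alpha_i(t)=w_i(t),\label{eqn:out}\\
\ell\text{ is kept in epoch }t&\implies\Delta_{i_1\ell}<\tfrac{19}2\alpha_i(t)<2w_i(t).\label{eqn:in}
\end{align}
By \eqref{eqn:out}, arm $i_1$ is kept. By induction, both implications hold in every epoch.

By \eqref{eqn:in} and Lemma \ref{lemma:clock}(i), an arm $\ell\ne i_1$ is kept in epoch $t$ only if $t<F_i(\Delta_{i_1\ell}/2)$. It is thus pulled at most $1+F_i(\Delta_{i_1\ell}/2)$ times, and Phase I ends with $a_i=i_1$. Arm $i_1$ is pulled as often as the last arm discarded, which accounts for the factor $2$.

Finally, $i_2$ is discarded in some epoch $t\le\bar t_i$, so \eqref{eqn:out} gives $w_i(\bar t_i)\le w_i(t)\le\Delta_i^*$.
\end{proof}

It remains to carry out Step 4.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:one}]
We work on $\mc E$, and abbreviate $\alpha_{j,k}=\alpha_j(\bar t_j+kH)$ and $w_{j,k}=w_j(\bar t_j+kH)$. By Lemma \ref{lemma:local},
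\begin{equation}
a_j=j_1\quad\text{and}\quad w_{j,k}\le\Delta_j^*\le1\qquad\text{for all }j\in\mc C,\ k\ge0.
\label{eqn:start}
\end{equation}
By \eqref{eqn:bits}, the bins have length at most $\alpha_{j,k}$. Every $j\in\Psi(k)$ therefore satisfies $|\tilde r_j(k)-r_{j_1}|\le(\frac12+\frac34)\alpha_{j,k}$. Since $\frac54<2$ and $2+\frac54=\frac{13}4$, we get
\begin{equation}
r_{j_1}-\tfrac12w_{j,k}\le L_j(k)<r_{j_1}<U_j(k)\le r_{j_1}+\tfrac12w_{j,k}.
\label{eqn:interval}
\end{equation}

\textbf{Consistency.} By \eqref{eqn:interval}, $L(k)<r_1<U_1(k)$, so client $1$ is never removed. If a client $i\ne1$ belongs to $\Psi(k+1)$, then $L_1(k)<U_i(k)$, and \eqref{eqn:interval} yields
\begin{equation}
\Delta_{1i_1}<\tfrac12(w_{1,k}+w_{i,k}).
\label{eqn:survive}
\end{equation}
For $(p,q)\in\{(i,1),(1,i)\}$, define
\[
R_{pq}=\min\{k\ge1:\ w_{p,k}\le\Delta_{1i_1}\},
\]
which is finite because $w_p$ decreases to $0$. Inequality \eqref{eqn:survive} fails for every $k\ge\max\{R_{i1},R_{1i}\}$. Rounds are numbered from $0$, so $R_i\le\max\{R_{i1},R_{1i}\}$. The server stops as soon as client $1$ alone is left. Hence $\bar a=a^*$ and $R_1=R=\max_{i\ne1}R_i$.

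\textbf{Communication.} Fix $i\ne1$ and $(p,q)$ as above, and recall that $\Delta_p^*=\sigma_{pq}\Delta_{1i_1}$.

If $\sigma_{pq}\le1$, then \eqref{eqn:start} gives $w_{p,k}\le\Delta_{1i_1}$ for all $k\ge0$, so $R_{pq}=1$. If this holds for all $i$ and both pairs, then \eqref{eqn:survive} fails already at $k=0$ for every $i\ne1$. This proves Corollary \ref{cor:one}.

If $\sigma_{pq}>1$, we claim that
\[
(R_{pq}-1)H\le F_p(\Delta_{1i_1})-F_p(\Delta_p^*)
=\frac{128}{(\Delta_p^*)^2}(\sigma_{pq}^2-1)\log\frac{128\bar c_p}{\Delta_{1i_1}^2}+\frac{256}{(\Delta_p^*)^2}\log\sigma_{pq}.
\]
The equality follows by substituting $\Delta_p^*=\sigma_{pq}\Delta_{1i_1}$. The inequality is clear when $R_{pq}=1$, since the right side is positive. Otherwise it is Lemma \ref{lemma:clock}(ii) with $s=\bar t_p$, $t=\bar t_p+(R_{pq}-1)H$, $x=\Delta_{1i_1}$, and $y=\Delta_p^*$. This proves \eqref{eqn:rounds}.

For $1\le k<R_{pq}$, we have $\alpha_{p,k}>\frac2{13}\Delta_{1i_1}>\Delta^*/8$. By \eqref{eqn:bits}, $B_p(k)\le\lceil\log_2(8/\Delta^*)\rceil$.

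\textbf{Samples.} Client $i$ makes $HR_i$ pulls in Phase II. Lemma \ref{lemma:local} supplies the first term of \eqref{eqn:pulls}, because for $x\in(0,1]$,
\[
1+F_i(x/2)=1+\frac{512}{x^2}\log\frac{512\bar c_i}{x^2}=O\left(\frac1{x^2}\log\frac{|\mc C||\mc A_i|}{\delta x}\right).\qedhere
\]
\end{proof}

\subsection{Remarks on the Original Statement}
\label{app:remarks}
The proof above is complete. The following remarks serve only to compare Theorem \ref{thm:main} with \cite[Theorem 1]{mph}.

\begin{remark}[The Phase I report is not counted in $R_i$]
\normalfont
Our count of rounds agrees with the $HR_i$ Phase II pulls in \cite{mph}, and the original bound would be false if the report were included. Take two clients with deterministic rewards $\{1,0\}$ and $\{1-\epsilon,0\}$. The time $\bar t_1$ depends on neither $\epsilon$ nor $H$, so we may fix $0<\epsilon<2\alpha_1(\bar t_1)$. Then $L(0)<1-\epsilon<U_2(0)$, and client $2$ sends at least two messages in total for every $H$. Yet the bound on $R_2$, with or without the $\log\log$ term, tends to $1$ as $H\to\infty$.
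\end{remark}

\begin{remark}[The level $\Delta_{1i_1}/8$ cannot be kept]
\normalfont
Give client $1$ the deterministic rewards $\{1,0\}$. Give client $2$ a Bernoulli$(1/2)$ arm and an arm with reward $0$. Then $\sigma_{21}=1$, and the level in question is $1/16$. Let $T$ be the least positive integer with $\alpha_2(T)\le1/16$, and put $t=T-H-1$. Fix $H$ and let $\delta\to0$, so that $t\to\infty$. Since $\sqrt t\,\alpha_2(t)$ is increasing,
\[
8\alpha_2(t)\le\tfrac12\sqrt{T/t}=\tfrac12+O(1/t).
\]
By the central limit theorem, the first $t$ rewards of the Bernoulli arm average at least $8\alpha_2(t)$ with probability at least $\frac12-o(1)$. In that case $\bar t_2\le t$, and hence $\alpha_2(\bar t_2+H)>1/16$. With the original level, the assertion $R_{21}=1$ thus fails with probability much larger than $\delta$.
\end{remark}

\begin{remark}[The bit bound does not depend on the choice of $R_{pq}$]
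\normalfont
Write $\Delta=\Delta_{1i_1}$. Until the radius falls to the original level $\Delta/8$, the bit bound is immediate from \eqref{eqn:bits}. More generally, let $R_{pq}$ be any integer obeying the bounds of \cite{mph}, including the $\log\log$ term, and let $1\le k<R_{pq}$. Then $\sigma_{pq}>1$, and $kH+1\le CF_p(\Delta)$ for an absolute constant $C\ge1$.

On $\mc E$ we have $\bar t_p\ge2$, since $w_p(\bar t_p)\le1<w_p(1)$. Some arm other than $p_1$ is kept in epoch $\bar t_p-1$, so \eqref{eqn:in} gives $\Delta<\Delta_p^*<13\alpha_p(\bar t_p-1)$. The function $\alpha_p(t)^{-2}=t/(2\log(\bar c_pt))$ is increasing and subadditive on $[1,\infty)$. Therefore
\[
\alpha_p(\bar t_p+kH)^{-2}\le\alpha_p(\bar t_p-1)^{-2}+\alpha_p\big(CF_p(\Delta)\big)^{-2}\le\frac{169+64C}{\Delta^2},
\]
and again $B_p(k)\le\log_2(1/\Delta^*)+O(1)$.
\end{remark}

\end{document}
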